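# Agnostic Learning of Timing-Distinguishable Asynchronous PDFA in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns asynchronous PDFA, including their unknown transition graph, from independent examples drawn from an arbitrary distribution. It competes with every automaton of given size whose rates lie in a given range, whose expected length is at most $L$, and whose transitions are separated with margin $\mu$ by a test on the next $h$ durations. The output is a possibly larger automaton. Its squared Hellinger error is at most $\epsilon$ plus $O(h\mu^{-3}\log^8(L/\epsilon))$ times that of the best competitor. This factor does not depend on the number of states, the alphabet or the time scale. Its polynomial dependence on $1/\mu$ is necessary unless noisy parities can be learned in polynomial time.

## 1 Motivation

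Probabilistic deterministic finite automata (PDFA) can encode noisy parities, so they are presumably hard to learn in general [14]. They become learnable when distinct states generate noticeably different suffixes. This was proved by Ron et al. [18] for acyclic automata and by Clark and Thollard [9] for general ones, and was refined in [3,5,6,17]. Balle, Castro and Gavaldà [2] attached an exponential duration to each transition and extended the theorem to the resulting *asynchronous PDFA* (AsPDFA). Their learner compares states through symbols only. They asked for a test and a notion of distinguishability that use durations, in order to learn AsPDFA whose underlying PDFA are hard. Durations also enter the merging tests of [19,20], without polynomial PAC bounds.

These guarantees assume that the examples come from an automaton. The web logs that motivated [2] do not: they contain robots, and the other users follow a finite-state model only approximately. State merging is fragile in this situation. A transition used by one string in $n$ can be redirected by corrupting about one string in $n$. The legitimate strings that cross it are then assigned to wrong states, where they spoil further tests.

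We show that timing can prevent this cascade. Whether a population of durations comes from a single exponential distribution can be tested without knowing the rate. A learner can therefore check that a candidate state is not a mixture of several states. This leads to a notion of distinguishability of the kind requested in [2], which covers timed versions of the noisy parity automata. Under it we prove an agnostic learning theorem whose approximation factor is independent of the number of states and polylogarithmic in the length. We know of no earlier polynomial-time guarantee of this kind for automata with hidden states and an unknown graph.

The closest results come from robust statistics. General estimators achieve constant factors in Hellinger distance but come without efficient algorithms [4]. Efficient algorithms exist for product distributions [10], where the total variation error is now nearly optimal [1]. They also exist for fully observed Bayesian networks with a known graph [7,8], with an error that grows as the probability of the rarest parent configuration decreases. The bounds of [15] for corrupted paths of a visible Markov chain likewise involve the least stationary probability.

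We borrow several tools. Spectral filtering is from [10]. Kane et al. [13] filter one time step at a time, at a logarithmic cost, and also track the squared density of outliers in groups of examples. Lemma 3 adapts these ideas, using the Rademacher–Menshov dyadic argument. Lemma 4 combines Doob's crossing argument with a forward–backward decomposition in the style of Lyons and Zheng [16]. Lemma 2(b) is a stopped form of the Hellinger chain rule [11,12].

## 2 Results

### 2.1 The model and the test

As in [2], an AsPDFA is a tuple $A=\langle Q,\Sigma,\tau,\gamma,\xi,q_0,\Lambda\rangle$. In state $q$ it chooses $\sigma\in\Sigma\cup\{\xi\}$ with probability $\gamma(q,\sigma)$ and draws an independent duration $t\sim\mathrm{Exp}(\lambda_{q,\sigma})$. It emits the *event* $(\sigma,t)$ and moves to $\tau(q,\sigma)$, or stops if $\sigma=\xi$. The length of a temporal string is its number of events.

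We pad every string with blank events $(\square,0)$ and write it as $x=(x_1,x_2,\dots)$, with $x_i=(\sigma_i,t_i)$. Accordingly, $\xi$ and $\square$ always lead to an extra state $q_f$ that emits only blanks. Undefined values of $\tau$ are filled in arbitrarily.

The Hellinger distance is the metric given by $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. It satisfies $H^2\le\mathsf{TV}\le\sqrt2H$ and $H^2\le\mathsf{KL}/2$.

Fix a horizon $h\ge1$. For two sequences of events put

$$K(x,x')=\frac1h\sum_{j=1}^h \mathbf 1[\sigma_1\cdots\sigma_j=\sigma'_1\cdots\sigma'_j,\ \sigma_j\ne\square]\Big(\mathbf 1[t_j>3t'_j\text{ or }t'_j>3t_j]-\frac12\Big).$$

Then $|K|\le1/2$. We extend $K$ bilinearly to measures. Let $A_{q,\sigma}$ be the law of the next $h$ events from $q$, given that the first symbol is $\sigma$. For a word $u$, let $A_{q,\sigma}(u)$ be the probability that the symbols begin with $u$. Let $\lambda_{q,u}$ be the rate of the last transition when $u$ is read from $q$.

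**Proposition 1.** *Let $g(r)=\dfrac{3(r-1)^2}{2(3r+1)(r+3)}$. Then*

$$K(A_{q,\sigma},A_{q',\sigma})=\frac1h\sum_{1\le|u|\le h}A_{q,\sigma}(u)\,A_{q',\sigma}(u)\,g(\lambda_{q,u}/\lambda_{q',u}),\tag{1}$$

*where $u$ ranges over the blank-free words that have positive probability under both laws. In particular (1) is nonnegative, and it vanishes when $q=q'$.*

*Proof.* Condition on the symbols. For independent exponentials whose rates have ratio $r$, one exceeds three times the other with probability $\frac1{1+3r}+\frac r{r+3}=\frac12+g(r)$. ∎

**Definition 1.** Let $0<\mu\le1/2$. An AsPDFA is *$(\mu,h)$-timing-distinguishable* if (1) is at least $\mu$ whenever

- $q$ and $q'$ are reached with positive probability by words of equal length,
- $\sigma\in\Sigma$ has positive probability in both, and
- $\tau(q,\sigma)\ne\tau(q',\sigma)$.

For example, it suffices that the rates of any two such transitions differ by a factor of at least 2. Then $h=1$ and $\mu=g(2)=3/70$, whatever the symbol probabilities are. The noisy parity automata in the proof of Theorem 2 can be given such rates.

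Larger horizons let two rates separate many states. Take an automaton with $N$ states in which the symbols 0 and 1 act as permutations and always have probability at least $1/4$. After each transition insert $\lceil\log_2N\rceil$ forced transitions on a third symbol, whose rates, 1 or 2, spell the name of the target. The result satisfies the definition with $h$ and $1/\mu$ both $O(\log N)$.

### 2.2 The algorithm

The algorithm `RobustLearner` receives $\Sigma,n,L,\lambda_{\min},\lambda_{\max},\mu,h$ and $\epsilon,\delta\in(0,1/2)$. It draws independent examples from an arbitrary distribution $D$ on temporal strings. With $C_0$ a large absolute constant, set

$$\epsilon_1=\epsilon/C_0,\qquad T=\lceil L/\epsilon_1\rceil,\qquad \ell=1+\log_2T,\qquad \zeta=\mu/100,\qquad M=\lceil nT|\Sigma|/\epsilon_1\rceil .$$

Durations are grouped into *bins*, cut at the powers of two in $[1/\lambda_{\max},2/\lambda_{\min}]$.

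The algorithm builds a graph with layers $0,\dots,T-1$. Layer 0 is a root. Each later layer has at most $M|\Sigma|$ ordinary nodes, a node *end*, and an absorbing node $\bot$. The first $i$ symbols of $x$ determine its node $v_i(x)$. The algorithm also builds weights $1=w_0\ge w_1\ge\dots\ge0$, where $w_i(x)$ depends only on $x_1,\dots,x_i$.

At layer $i$, the *class* of $x$ is $(v_i,\sigma_{i+1})$ and its *edge* is $e_i=(v_i,\sigma_{i+1},\text{bin of }t_{i+1})$. The *mass* $m(\cdot)$ of a node, class or edge of layer $i$ is the $D$-expectation of $w_i$ times its indicator. We use two conditional laws under $w_i\,dD$:

- $P_v$ is the law of the next symbol and bin at node $v$, so that $P_v(e)=m(e)/m(v)$;
- $D_c$ is the law of $(x_{i+1},\dots,x_{i+h})$ in class $c$.

Let $\Gamma$ be $T(M|\Sigma|+2)(|\Sigma|+2)$ times the number of bins. It bounds the number of edges, of classes and of nodes. Put $m_0=\epsilon_1/\Gamma$ and $W=4T/m_0$.

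Each expectation below is estimated from fresh examples within a sufficiently small inverse polynomial $\nu$. Estimates carry a hat. A class or edge is *heavy* if $\hat m\ge2m_0$, and *light* otherwise. For $i=0,\dots,T-2$, round $i$ has three steps.

**Step 1 (route).** Send the classes with symbol $\xi$ or $\square$ to *end*. Then, for each $\sigma\in\Sigma$, consider the heavy classes with symbol $\sigma$. Compute estimates $\hat K(c,c')$ within $\zeta$ of $K(D_c,D_{c'})$. Call $c$ *pure* if $\hat K(c,c)\le5\zeta$, and define the pseudometric

$$d(c,c')=\max_{c''}|\hat K(c,c'')-\hat K(c',c'')|.$$

Repeat the following $M$ times, or until no pure class is left unrouted. Among the unrouted pure classes, choose the ball of radius $6\zeta$, centered at one of them, that has the largest estimated mass. Send its classes to a new node. At the end, send every remaining class to $\bot$.

The next two steps lower a current weight $w$, initially $w_i$. For a function $f$ with values in $[0,1]$, the operation $\mathrm{Trim}(f)$ is

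$$w(x)\leftarrow w(x)\,\big(1-f(x)\big)\,\big(1-\hat f(v_{i+1}(x))\big).$$

Here $\hat f(v)=\min\{1,(\hat z+\nu)/(\hat y-\nu)\}$, where $z=\mathbb E[wf;v_{i+1}=v]$ and $y=\mathbb E[w;v_{i+1}=v]$. If $\hat y\le\nu$ we take $\hat f(v)=1$. Thus, when suspicious strings lose weight, the node that holds them loses about the same amount again, uniformly.

**Step 2 (drop).** Apply Trim to the indicator that $v_{i+1}=\bot$ or $e_i$ is light.

**Step 3 (filter).** For each edge $e$ leaving a node $v$ in a layer $j\le i$, let

$$\psi_e(x)=\frac{\mathbf 1[e_j(x)=e]}{\sqrt{m(e)}}-\mathbf 1[v_j(x)=v]\,\frac{\sqrt{m(e)}}{m(v)},$$

where a term is zero if its indicator is. Let $\hat\psi$ be the same vector computed with estimated masses. Find a symmetric matrix $\hat G$ within operator norm 1 of $\mathbb E[w\hat\psi\hat\psi^\top]$, and a unit vector $u$ that maximizes $u^\top\hat Gu$ up to an additive 1. If $u^\top\hat Gu\ge51$, apply $\mathrm{Trim}(\langle u,\hat\psi\rangle^2/W)$ and repeat Step 3. Otherwise set $w_{i+1}=w$.

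**Output.** Put $v_T=\bot$ and $w_T=0$. The graph becomes an AsPDFA $\hat A$. The nodes *end* play the role of $q_f$, and $\bot$ is a ground state that emits $\xi$ at rate $\lambda_{\min}$.

At any other node $v$, choose symbol probabilities and rates whose binned law is closest to $\hat P_v$ in Hellinger distance. The rates are taken from a grid in $[\lambda_{\min},\lambda_{\max}]$ of logarithmic mesh $\sqrt{\epsilon_1/T}$. To do this, maximize $\sum_y\sqrt{\hat P_v(\sigma,y)\,\mathrm{Exp}(\lambda)(y)}$ over the grid for each $\sigma$, where $y$ ranges over bins. Then take $\hat\gamma(v,\sigma)$ proportional to the square of the maximum. If $\hat m(v)=0$ the choice is arbitrary.

### 2.3 Guarantees

The analysis first shows that Steps 2 and 3 keep any small set of strings from being concentrated in the nodes visited by many others. This limits the damage done directly by corrupted strings. The purity test then ensures that misrouted strings cause fewer new errors than are corrected, so the indirect damage is bounded by a geometric series. The outcome is the following.

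**Theorem 1.** *`RobustLearner` uses a number of examples and arithmetic operations polynomial in $n$, $|\Sigma|$, $L$, $h$, $1/\mu$, $1/\epsilon$, $\ln(1/\delta)$ and $\ln(\lambda_{\max}/\lambda_{\min})$. For every distribution $D$, with probability at least $1-\delta$, its output satisfies*

$$H^2(D,\hat A)\le C\,\frac{h\,\log^8(L/\epsilon)}{\mu^3}\,H^2(D,A)+\epsilon\tag{2}$$

*for every $(\mu,h)$-timing-distinguishable AsPDFA $A$ over $\Sigma$ with at most $n$ states, expected length at most $L$, and rates in $[\lambda_{\min},\lambda_{\max}]$. Here $C$ is an absolute constant.*

When $D=A$, this is PAC learning in total variation. When each example is replaced, with probability $\eta$, by a draw from an arbitrary distribution, we have $H^2(D,A)\le\eta$. The triangle inequality then gives a bound of the same order on $H^2(A,\hat A)$. The algorithm does not need to know $\eta$.

**Theorem 2.** *Suppose that, for some constant $\alpha\in(0,1)$, an algorithm with the same inputs and polynomial running time achieves (2) with a factor $O(\mu^{-1+\alpha}\,\mathrm{polylog}(L/\epsilon))$. It suffices that it does so for $h=1$, two symbols and rates in $[1,2]$. Then parities with noise rate $1/4$ can be learned in polynomial time under the uniform distribution.*

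### 2.4 Preliminary lemmas

We write $\lesssim$ for inequality up to an absolute constant. Call a function $\theta$ on edges *centered* if $\sum_e m(e)\theta(e)=0$ over the edges leaving each node. Put $\|\theta\|^2=\sum_em(e)\theta(e)^2$.

**Lemma 1.** *With the resources stated in Theorem 1, all estimates are accurate with probability at least $1-\delta$. In that case the following hold.*

*(a) Each $\mathrm{Trim}(f)$ lowers $\mathbb E[w]$ by at most $2\mathbb E[wf]$ plus an error term. The error terms sum to at most $\epsilon_1$.*

*(b) Suppose the strings sent to a node in round $i$ together lose a fraction $\rho$ of their weight in that round. Then each of them loses at least a fraction $\rho/2$ of its own weight.*

*(c) For every centered $\theta$ and every $i$, $\ \mathbb E\big[w_i\big(\sum_{j<i}\theta(e_j)\big)^2\big]\le81\|\theta\|^2$.*

*Proof.* For small enough $\nu$, light classes and edges have mass at most $3m_0$. Heavy ones have mass at least $m_0$, estimated within a factor 2. The quantity $m(c)m(c')K(D_c,D_{c'})$ is the expectation of a bounded function of two independent examples, so $\hat K$ can be computed.

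After Step 2, a string of positive weight has used only heavy edges. Hence $\|\psi\|_2^2\le T/m_0$ on such strings. An inverse polynomial $\nu$ gives $\|\hat\psi-\psi\|_2\le1$, and so $\|\hat\psi\|_2^2\le W$. It also gives $H^2(\hat P_v,P_v)\le\epsilon_1/T$ whenever $m(v)\ge m_0$.

Each trim in Step 3 lowers $\mathbb E[w]$ by at least $50/W$. So there are at most $T+W$ trims in all, and the algorithm may halt if this number is exceeded. The weights are products of polynomially many explicit factors, and only the first $T+h$ events of an example are read. Hoeffding's inequality and a union bound give the first claim.

(a) In the notation of Trim, $z\le y\hat f(v)\le z+4\nu$. The loss is therefore at most $2\mathbb E[wf]+4\nu\Gamma$. Take $4\nu\Gamma(T+W)\le\epsilon_1$.

(b) In one trim, the node keeps a fraction $s=(1-z/y)(1-\hat f(v))\ge1-2\hat f(v)$ of its weight. Each of its strings keeps at most $1-\hat f(v)\le(1+s)/2$. This relation is preserved by successive trims, since $\frac{1+s}2\cdot\frac{1+s'}2\le\frac{1+ss'}2$ for $s,s'\in[0,1]$.

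(c) For centered $\theta$, the vector $u_e=\theta(e)\sqrt{m(e)}$, restricted to the layers below $i$, satisfies $\langle u,\psi\rangle=\sum_{j<i}\theta(e_j)$ and $\|u\|_2\le\|\theta\|$. When Step 3 stops, $\mathbb E[w\hat\psi\hat\psi^\top]$ has norm at most 53. Finally $\sqrt{53}+1<9$. ∎

From now on, fix an accurate run and an automaton $A$ as in Theorem 1. Put $\eta=H^2(D,A)$. Draw a fresh $x\sim D$ and an independent $U$ uniform on $(0,1)$. The string is *alive at $i$* if $U<w_i(x)$, and $a_i$ denotes the indicator of this event. Masses are now probabilities, for instance $m(v)=\Pr(a_i=1,\,v_i=v)$.

Let $\mathcal F_i$ be generated by $U,x_1,\dots,x_i$, and let $q_i$ be the state of $A$ after $i$ symbols. Let $D_i$ be the law of $x_{i+1}$ given $\mathcal F_i$. Write $A_q$ and $\hat A_v$ for the laws of one event from a state. A bar over a law means that the duration is binned. Let $\Delta_{i,h}$ be the Hellinger distance between the law of the next $h$ events given $\mathcal F_i$ and their law under $A$ from $q_i$.

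For an AsPDFA $A'$, let $Y_i$ be the square root of the density of $A'$ with respect to $D$ on the first $i$ events, ignoring any singular part. Taking $A'=A$, call the string *sound at $i$* if $Y_j\ge1/2$ for all $j\le i$.

**Lemma 2.**

*(a) $\Pr(\text{unsound at }T)\le8\eta$. Moreover, $\sum_{i<T}\mathbb E[\Delta_{i,h}^2;\text{sound at }i]\le2h\eta$, and the same holds with 1 in place of $h$.*

*(b) Let $\kappa\le T$ be a stopping time such that the string is alive at all $i<\kappa$. Let $\mathcal G$ be the event that $\kappa=T$ and $x$ has length at most $T$. Then*

$$H^2(D,\hat A)\le10\,\mathbb E\sum_{i<\kappa}H^2(D_i,\hat A_{v_i})+2\Pr(\mathcal G^c).$$

*(c) $H^2(A_q,\hat A_v)$ is at most a constant times the squared Hellinger distance between the binned laws.*

*Proof.* Both $Y_i$ and $Y_i^2$ are supermartingales starting at 1. So every stopping time $\kappa'\le T$ satisfies

$$\mathbb E(Y_{\kappa'}-1)^2\le2(1-\mathbb EY_{\kappa'}).\tag{3}$$

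(a) Here $\mathbb EY_i\ge1-\eta$ for all $i$. Apply (3) to the first time that $Y_i<1/2$, capped at $T$, to get the first claim. For the second, $\mathbb E[Y_i\Delta_{i,h}^2]=\mathbb EY_i-\mathbb EY_{i+h}$, and these differences sum to at most $h\eta$.

(b) Take $A'=\hat A$. Let $\kappa'$ be the minimum of $\kappa$ and the first time that $Y_i>2$. Then

$$z:=1-\mathbb EY_{\kappa'}=\mathbb E\sum_{i<\kappa'}Y_iH^2(D_i,\hat A_{v_i})\le2\,\mathbb E\sum_{i<\kappa}H^2(D_i,\hat A_{v_i}).$$

On $\mathcal G\cap\{Y_{\kappa'}\le2\}$ we have $\kappa'=T$, and the first $T$ events determine the string. Hence

$$H^2(D,\hat A)\le z+2\Pr(\mathcal G^c)+\mathbb E[Y_{\kappa'};Y_{\kappa'}>2].$$

Since $y\le2(y-1)^2$ for $y\ge2$, the last term is at most $4z$ by (3).

(c) With or without binning, the squared distance equals that of the symbol laws plus the sum over $\sigma$ of $\sqrt{\gamma(q,\sigma)\hat\gamma(v,\sigma)}$ times that of the duration laws. So it suffices to treat two rates $\lambda$ and $\lambda e^s$ in the allowed range.

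Without binning, their squared distance is $1-1/\cosh(s/2)\le\min\{1,s^2/8\}$. Some cut point $t$ has $\lambda t\in[1,2)$. The function $s\mapsto\exp(-\lambda te^s)$ is monotone, and its derivative has absolute value at least $0.1$ on $[-1/2,1/2]$. So the binned laws are at total variation distance at least $0.1\min\{|s|,1/2\}$. ∎

### 2.5 Small sets of strings are rarely concentrated

A *marking* is a process $J_i=a_iJ'_i(x)$, $0\le i\le T$, with $J'_i(x)\in\{0,1\}$ and $J_0=0$. Note that $J_T=0$. Its *size* $|J|$ is the expected number of maximal runs of ones. On strings alive at $i$, define the marked shares of the current node, of the edge, and of the next node:

$$s_i=\mathbb E[J_i\mid a_i=1,v_i],\qquad p_i=\mathbb E[J_i\mid a_i=1,e_i],\qquad r_i=\mathbb E[J_i\mid a_i=1,v_{i+1}].$$

On dead strings all three are zero. A superscript names the marking when necessary. Put

$$F^+(J)=\sum_{i<T}\mathbb E(p_i-s_i)^2,\qquad F^-(J)=\sum_{i<T}\mathbb E(p_i-r_i)^2 .$$

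**Lemma 3.** *Every marking satisfies $\sum_{i<T}\mathbb E|s_{i+1}-r_i|\le4|J|$ and $F^\pm(J)\lesssim\ell^2|J|$.*

*Proof.* Consider the strings alive at $i$ that are sent to a node $v$, and let $r$ be their marked share. Suppose that a mass $z$ of them dies in this round, of which $z_J$ has $J_i=1$. Lemma 1(b) gives $zr\le2z_J$. For $i=T-1$ this is trivial, as all of them die.

Let $r'$ be the share of the survivors that have $J_i=1$. Then $m(v)(r'-r)=zr-z_J$, which has absolute value at most $z_J$. The dying strings contribute $zr$ to $\mathbb E|s_{i+1}-r_i|$. So $v$ contributes at most $3z_J$, plus the mass of survivors with $J_{i+1}\ne J_i$. Every run starts with such a change and ends with a change or a death. The first claim follows.

Next let $\theta(e_i)=p_i-s_i$. This function is centered, and

$$F^+(J)=\|\theta\|^2=\mathbb E\sum_iJ_i\,\theta(e_i).$$

Split each run of $J$ into dyadic intervals, at most two of each length. There are at most $\ell$ lengths. Let $E_I$ be the event that the interval $I$ is used, and let $\theta_I$ be the restriction of $\theta$ to the layers in $I$. On $E_I$ the string is alive at $\max I$. Apply Lemma 1(c) to the layers of $I$ other than the last, and the definition of $\|\cdot\|$ to the last. By Cauchy–Schwarz,

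$$\mathbb E\Big[\sum_{i\in I}\theta(e_i);\,E_I\Big]\le10\sqrt{\Pr(E_I)}\,\|\theta_I\|.$$

Over the intervals of one length, $\sum\Pr(E_I)\le2|J|$ and $\sum\|\theta_I\|^2\le\|\theta\|^2$. Hence $\|\theta\|^2\le10\ell\sqrt{2|J|}\,\|\theta\|$, that is, $F^+(J)\le200\ell^2|J|$.

Finally, $e_i$ determines both $v_i$ and $v_{i+1}$. Therefore

$$\mathbb Es_i^2+\mathbb E(p_i-s_i)^2=\mathbb Ep_i^2=\mathbb Er_i^2+\mathbb E(p_i-r_i)^2.$$

Sum over $i$, using $s_0=s_T=0$ and $|s_{i+1}^2-r_i^2|\le2|s_{i+1}-r_i|$. This gives $F^-(J)\le F^+(J)+8|J|$. ∎

**Lemma 4.** *Let $0\le\alpha<\beta\le1$. Count the largest number of disjoint intervals $[i,j]$ with $s^J_i>\beta$ and $s^J_j\le\alpha$. Its expectation is $O(\ell^4|J|/(\beta-\alpha)^2)$. In particular, $\Pr(\max_is^J_i>\beta)\lesssim\ell^4|J|/\beta^2$.*

*Proof.* Set $Z_i=1$ if $s_i^J>\beta$, set $Z_i=0$ if $s^J_i\le\alpha$, and set $Z_i=Z_{i-1}$ otherwise. Then $Z$ is a marking, and $|Z|$ bounds the expectation in question. From the start of each run of $Z$ to just after its end, $s^J$ falls by at least $\beta-\alpha$. Hence

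$$(\beta-\alpha)|Z|\le-\sum_i\mathbb E\Big[Z_i\big((p^J_i-s^J_i)-(p^J_i-r^J_i)+(s^J_{i+1}-r^J_i)\big)\Big].$$

Conditioning on $e_i$, and then on $v_i$ or on $v_{i+1}$, gives

$$\mathbb E[Z_i(p^J_i-s^J_i)]=\mathbb E[(p^Z_i-s^Z_i)(p^J_i-s^J_i)],$$
$$\mathbb E[Z_i(p^J_i-r^J_i)]=\mathbb E[(p^Z_i-r^Z_i)(p^J_i-r^J_i)].$$

By Cauchy–Schwarz and Lemma 3, applied to both markings,

$$(\beta-\alpha)|Z|\lesssim\ell^2\sqrt{|Z|\,|J|}+|J|.$$

As $|Z|$ is finite, the bound follows. The last claim is the case $\alpha=0$, since $s^J_T=0$. ∎

### 2.6 The graph is almost correct

Let $B$ mark the strings that are alive and unsound, and write $b_i=s_i^B$. On living strings this is a function $b(v_i)$ of the node. Lemma 2(a) gives $|B|\le8\eta$. Put

$$\eta_1=(\ell^4+h)\,\eta/\mu^2 .$$

For a class $c=(v,\sigma)$ of layer $i$ and a state $q$, let $N_{c,q}$ be the unnormalized law of the next $h$ events on the event $\{a_i=1,\ v_i=v,\ q_i=q,\ \sigma_{i+1}=\sigma\}$. Its ideal counterpart is

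$$N^*_{c,q}=\Pr(a_i=1,\ v_i=v,\ q_i=q,\ \text{sound at }i)\;\gamma(q,\sigma)\,A_{q,\sigma}.$$

Call $c$ *clean* if $\sum_q\|N_{c,q}-N^*_{c,q}\|_1\le\zeta m(c)$.

**Lemma 5.** *The unclean classes that leave nodes with $b(v)\le\zeta/4$ have total mass $O(\eta_1)$.*

*Proof.* Let $N^\circ_{c,q}$ be the part of $N_{c,q}$ that comes from strings sound at $i$. An unclean class has one of two properties.

First, its unsound share may exceed $\zeta/2$. By Jensen's inequality, its edges then contribute at least $(\zeta/4)^2m(c)$ to $F^+(B)$. By Lemma 3, such classes have total mass $O(\ell^2\eta/\zeta^2)$.

Otherwise $\sum_q\|N^\circ_{c,q}-N^*_{c,q}\|_1>\zeta m(c)/2$. Put

$$\chi_c=\sum_q\int\Big(\sqrt{dN^\circ_{c,q}}-\sqrt{dN^*_{c,q}}\Big)^2.$$

By Cauchy–Schwarz the sum of norms is at most $2\sqrt{m(c)\chi_c}+\chi_c$, so $\chi_c\ge\zeta^2m(c)/25$. Convexity and Lemma 2(a) give

$$\sum_c\chi_c\le2\sum_i\mathbb E[\Delta_{i,h}^2;\text{sound at }i]\le4h\eta.$$

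So these classes have total mass at most $100h\eta/\zeta^2$. ∎

**Lemma 6.** *The nodes other than $\bot$ can be labeled by states, with the root labeled $q_0$, so that the following hold. Call a string* matched at $i$ *if $q_i=\mathrm{lab}(v_i)$.*

*(a) In every clean class not sent to $\bot$, at least $9/10$ of the mass is matched at $i+1$.*

*(b) Consider the clean classes of layers $i\le T-2$ in which at most a fraction $\zeta$ is mismatched at $i$. Those sent to $\bot$ have total mass $O(\epsilon_1)$.*

*Proof.* (a) Label *end* by $q_f$. This settles the classes with symbol $\xi$ or $\square$.

Let $c,c'$ be clean heavy classes of one layer with the same symbol $\sigma\in\Sigma$. Let $\varphi_c$ be the law of $q_{i+1}$ in $c$, and let $\pi_q=\|N^*_{c,q}\|_1/m(c)$. Then $D_c$ is within $\zeta$ of $\sum_q\pi_qA_{q,\sigma}$, and $\pi$ is within $\zeta$ of the law of $q_i$ in $c$, both in $\|\cdot\|_1$. The same holds for $c'$.

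By soundness, $A$ reaches every state with $\pi_q>0$ in $i$ steps with positive probability. So Definition 1 applies to pairs of such states with different targets. By Proposition 1, the other pairs contribute nonnegative terms to $K$.

Replacing $D_c$ and $D_{c'}$ by the mixtures changes $K$ by at most $2\zeta$. The pairs with different targets have total weight at least $1-\langle\varphi_c,\varphi_{c'}\rangle-2\zeta$. Estimation costs a further $\zeta$. Thus

$$\hat K(c',c)\ge\mu\big(1-\langle\varphi_c,\varphi_{c'}\rangle\big)-5\zeta.\tag{4}$$

If $c$ is pure, (4) with $c'=c$ gives $\max\varphi_c\ge\langle\varphi_c,\varphi_c\rangle\ge9/10$. So $c$ has a majority state. If $c$ and $c'$ are pure and have different majority states, then $\langle\varphi_c,\varphi_{c'}\rangle\le1/5$, and

$$d(c,c')\ge\hat K(c',c)-\hat K(c,c)\ge70\zeta.$$

Classes sent to one node are within $12\zeta$ of each other, so the clean ones share their majority state. Use it as the label. If no clean class is sent to the node, use any label.

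(b) Light classes have total mass at most $3\epsilon_1$. Let $c=(v,\sigma)$ be a heavy class of the stated kind with $\sigma\in\Sigma$, and let $q=\mathrm{lab}(v)$. Then $\|m(c)D_c-N^*_{c,q}\|_1\le2\zeta m(c)$. Hence $\gamma(q,\sigma)>0$ and $\|D_c-A_{q,\sigma}\|_1\le4\zeta$. By Proposition 1, $\hat K(c,c)\le5\zeta$, so $c$ is pure. Moreover, any two such classes with the same $(i,q,\sigma)$ are within distance $6\zeta$.

Fix $(i,q,\sigma)$, and suppose that the classes of this kind sent to $\bot$ have estimated mass $z>0$. They were available together in one ball at each of the $M$ choices, so each choice routed an estimated mass of at least $z$. Therefore $z\le2/M$, and their true mass is at most $4/M$. The sum over $(i,q,\sigma)$ is at most $4\epsilon_1$. ∎

The next lemma rules out the cascade. Let $O_i=1$ if the string is alive at $i$ and was unsound or mismatched at some $j\le i$. This marking has at most one run, and $O_i$ is $\mathcal F_i$-measurable.

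**Lemma 7.** $|O|\lesssim\eta_1$.

*Proof.* Consider a string alive at $i$ with $v_{i+1}\ne\bot$. It *slips* at $i$ if it is matched at $i$ but not at $i+1$. It *recovers* at $i$ if it is matched at $i+1$ but not at $i$.

The matched strings of a class have the same next state, so either all of them slip or none does. If they slip, every string of the class that is matched at $i+1$ is recovering. By Lemma 6(a), in a clean class the mass that slips is therefore at most one ninth of the mass that recovers.

For $k\ge0$ put $\beta_k=(\zeta/4)(1-2^{-k-1})$. Let $S_k$ and $R_k$ be the expected numbers of slips and recoveries at times when $b_i\le\beta_k$. By Lemma 5,

$$S_k\le R_k/9+O(\eta_1).$$

Pair each recovery, at time $i$, with the last slip before it, at time $i'$. The intervals $[i',i]$ of one string are disjoint. If $b_i\le\beta_k$, then either $b_{i'}\le\beta_{k+1}$, or $b$ falls from above $\beta_{k+1}$ to at most $\beta_k$ in the interval. Since $\beta_{k+1}-\beta_k=2^{-k-4}\zeta$, Lemma 4 gives

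$$R_k\le S_{k+1}+O(4^k\eta_1).$$

Iterating these two inequalities, and using $S_k\le T$, we obtain

$$S_0\lesssim\sum_{k\ge0}(4/9)^k\eta_1\lesssim\eta_1 .$$

A string marked by $O$ has become unsound, has slipped while $b_i\le\beta_0$, or has had $b_i>\beta_0=\zeta/8$. These events have probability at most $8\eta$, $S_0$ and, by Lemma 4, $O(\eta_1)$, respectively. ∎

### 2.7 Proofs of the theorems

Let $\kappa$ be the first $i$ at which the string is dead, or $O_i=1$, or $s_i^O>1/2$, or $m(v_i)<m_0$. This is a stopping time with $\kappa\le T$. By Lemmas 4 and 7,

$$\Pr(a_\kappa=1)\lesssim\ell^4\eta_1+\epsilon_1.\tag{5}$$

**Lemma 8.** $\ \mathbb E\sum_{i<\kappa}\big(\Delta_{i,1}^2+H^2(P_{v_i},\bar A_{q_i})\big)\lesssim\ell^2\eta_1$.

*Proof.* Lemma 2(a) bounds the first term. For the second, let $v$ be a node of layer $i$ whose $O$-share $s$ is at most $1/2$. Let $p(e)$ be the $O$-shares of its edges. Among the unmarked strings alive at $v$, the next symbol and bin have the law

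$$P'_v(e)=P_v(e)\,\frac{1-p(e)}{1-s}.$$

Since $H^2\le\chi^2/2$, we get $m(v)H^2(P_v,P'_v)\le2\sum_em(e)(p(e)-s)^2$. These terms sum to at most $2F^+(O)\lesssim\ell^2\eta_1$.

Because $O_i$ is $\mathcal F_i$-measurable, $P'_v$ is also an average of $\bar D_i$ over sound strings with $q_i=\mathrm{lab}(v)$. By convexity,

$$m(v)\,H^2(P'_v,\bar A_{\mathrm{lab}(v)})\le2\,\mathbb E[\Delta_{i,1}^2;\ \text{sound at }i,\ v_i=v].$$

These terms sum to at most $4\eta$. Before time $\kappa$ the string is alive, matched, and at a node of this kind. The triangle inequality completes the proof. ∎

**Lemma 9.** $\ \Pr(\kappa<T)\lesssim(\ell^4+1/\mu)\,\eta_1+\epsilon_1$.

*Proof.* By (5), it suffices to bound the weight removed in rounds $0,\dots,T-2$.

*Step 2.* By Lemma 1(a), we need only bound the mass of the light edges and of the classes sent to $\bot$. The former is at most $3\epsilon_1$. A living string belongs to a class sent to $\bot$ at most once, since it then dies. These classes are of four kinds.

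- Those leaving nodes with $b(v)>\zeta/4$ have mass $O(\eta_1)$, by Lemma 4.
- The other unclean ones have mass $O(\eta_1)$, by Lemma 5.
- The clean ones with mismatched fraction above $\zeta$ have mass at most $|O|/\zeta\lesssim\eta_1/\mu$.
- The rest have mass $O(\epsilon_1)$, by Lemma 6(b).

*Step 3.* Put $V_i=\sum_{j\le i}H^2(\bar D_j,P_{v_j})$. Consider a trim in round $i$ with unit vector $u$. We have $\langle u,\psi\rangle=\sum_{j\le i}\theta(e_j)$, where $\theta$ is obtained by centering $u_e/\sqrt{m(e)}$ at each node. In particular $\|\theta\|\le1$.

Let $d_j=\mathbb E[\theta(e_j)\mid\mathcal F_j]$. The martingale $\sum_{j\le i}a_j(\theta(e_j)-d_j)$ has second moment at most 1. Since $\theta$ has mean zero under $P_{v_j}$, Cauchy–Schwarz gives

$$d_j^2\le4H^2(\bar D_j,P_{v_j})\,\big(\mathbb E_{\bar D_j}\theta^2+\mathbb E_{P_{v_j}}\theta^2\big).$$

The last factor, multiplied by $a_j$ and summed over $j$, has expectation at most 2. A second use of Cauchy–Schwarz gives $\mathbb E[a_i(\sum_{j\le i}d_j)^2;V_i\le1]\le8$. As $w\le w_i$ and $\|\hat\psi-\psi\|_2\le1$,

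$$\mathbb E[w\langle u,\hat\psi\rangle^2;\,V_i\le1]\le(1+\sqrt8+1)^2<25.$$

The trim is applied only when $\mathbb E[w\langle u,\hat\psi\rangle^2]\ge50$. So at least half of $\mathbb E[wf]$ comes from strings with $V_i>1$. By Lemma 1(a), the trim removes at most four times the weight that it removes from those strings, apart from its error term.

From the first round $i$ with $V_i>1$ onward, a string can lose at most $w_i$. Hence Step 3 removes in total at most

$$4\Pr(\exists i:\ a_i=1,\ V_i>1)+\epsilon_1 .$$

On this event, either $a_\kappa=1$ or $\sum_{j<\kappa}H^2(\bar D_j,P_{v_j})>1$. By (5), Lemma 8, the triangle inequality and Markov's inequality, its probability is $O(\ell^4\eta_1+\epsilon_1)$. ∎

*Proof of Theorem 1.* Lemma 1 gives the resource bounds. Its success event does not depend on $A$.

Let $i<\kappa$. If $v_i$ is *end*, then $D_i=\hat A_{v_i}$. Otherwise $q_i\ne q_f$ and $m(v_i)\ge m_0$. Rounding the rates of $A_{q_i}$ to the grid gives a candidate in the output step. So the binned laws of $A_{q_i}$ and $\hat A_{v_i}$ are within Hellinger distance $2H(P_{v_i},\bar A_{q_i})+3\sqrt{\epsilon_1/T}$. By Lemma 2(c),

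$$H^2(D_i,\hat A_{v_i})\lesssim\Delta_{i,1}^2+H^2(P_{v_i},\bar A_{q_i})+\epsilon_1/T.$$

Under $A$, the length exceeds $T$ with probability at most $\epsilon_1$. Under $D$, this probability is therefore at most $2\epsilon_1+4\eta$. Lemmas 2(b), 8 and 9 now give

$$H^2(D,\hat A)\lesssim\frac{(\ell^4+h)(\ell^4+1/\mu)}{\mu^2}\,\eta+\epsilon_1 .$$

Choose $C_0$ larger than the implied constant. Since $\ell=O(\log(L/\epsilon))$, this implies (2). ∎

*Proof of Theorem 2.* We add durations to the construction of [14]. Given a secret $s\in\{0,1\}^k$, the automaton emits $k$ uniform bits $z_1,\dots,z_k$. Its state records the position $i$ and the partial parity $s_1z_1\oplus\dots\oplus s_iz_i$. It then emits the parity, flipped with probability $1/4$, and moves to a single last state, which emits $\xi$.

Let $D$ be this automaton with all rates equal to 1. It can be sampled using noisy parity examples. Obtain $A$ from $D$ by giving rate $1+\omega$ to the transitions that enter a state of partial parity 1, where $\omega=k^{-1/\alpha}$.

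Then $A$ is $(\mu,1)$-timing-distinguishable with $\mu=g(1+\omega)=\Theta(\omega^2)$. It has $O(k)$ states and length $k+2$. The two automata have the same symbol law, and given the symbols at most $k$ durations differ in law. Hence $H^2(D,A)\le k\omega^2/8$.

Run the assumed algorithm with $\epsilon=10^{-4}$ and $\delta=1/4$. It takes time polynomial in $k$. For large $k$, with probability at least $3/4$,

$$H^2(D,\hat A)\le O(k\,\omega^{2\alpha}\,\mathrm{polylog}\,k)+10^{-4}\le2\cdot10^{-4}.$$

Then $\mathsf{TV}(D,\hat A)\le0.02$. Let $\phi(z)$ be the bit $y$ for which $\hat A$ gives the word $zy\xi$ the larger probability. Each $z$ on which $\phi$ differs from the parity contributes at least $2^{-k-1}$ to $\|D-\hat A\|_1$. So $\phi$ errs on at most a fraction $0.08$ of the inputs.

If $z$ is uniform and $z'$ is $z$ with bit $i$ flipped, then $\phi(z)\oplus\phi(z')=s_i$ with probability at least $0.84$. Majority votes recover $s$. ∎

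## 3 Discussion

When the examples come from an automaton, distinguishability governs only the sample size and running time. Theorems 1 and 2 show that for arbitrary data it also governs the accuracy attainable in polynomial time. For $h=1$, up to logarithms and assuming that noisy parity is hard, the best exponent of $1/\mu$ in the approximation factor lies between 1 and 3. We do not know its value, or whether the logarithms can be removed.

Theorem 1 does not contain the theorem of [2]. That result uses distinguishability by symbols and bounds the KL divergence from a target that generates the examples. Ours needs distinguishability by timing, bounds the Hellinger distance for arbitrary data, and returns a layered automaton that may be polynomially larger than the target.

The proof relies on the fact that $K$ vanishes on the future of a single transition and is positive on mixtures with different targets. Ordinary distinguishability gives no such test, because the suffix distribution of one state can be a mixture of those of others. Our argument therefore leaves open a comparable polynomial-time theorem for untimed PDFA.

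Exponential distributions enter only through Proposition 1, Lemma 2(c) and the fitting of rates. These are the places where other kinds of information on transitions, as proposed in [2], would need substitutes.
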